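\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\K}{\mathsf{K}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A Counting Proof of the Optimal Max-Link Load in Topological Coded Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the topological coded distributed computing problem of Wan, Ji and Caire, where MapReduce servers exchange intermediate values through a network of switches. For a one-round, zero-error shuffle with a symmetric reduce assignment and a large number of files, they found the least possible load on the busiest link and showed that a $t$-ary fat-tree attains it. Their proof rests on the common-bus theorem of Li et al., whose converse is an entropy argument by induction over subsets of servers. We give a short, self-contained proof of their full result. The converse, valid for arbitrary file placements and encoders, uses neither entropy nor induction: it counts the possible transcripts in one extremal restriction of the problem. The fat-tree is handled by counting the paths through a link.
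\end{abstract}

\section{Introduction}
\label{sec:intro}

In MapReduce~\cite{mapreduce}, servers turn input files into intermediate values, exchange these values, and then reduce them to outputs. The exchange is often the bottleneck. Li, Maddah-Ali, Yu and Avestimehr~\cite{LMYA} showed that mapping each file at several servers allows the exchange to be coded, and they found the optimal load when the servers share a bus. Wan, Ji and Caire~\cite{WJC} replaced the bus by a network of switches. They determined the optimal \emph{max-link} load and showed that the fat-tree of~\cite{fattree}, which needs only small switches, attains it.

Most of the difficulty in~\cite{WJC} lies in a result it quotes. Both directions of the proof use \cite[Theorem~2]{LMYA}, whose converse bounds a conditional entropy for every subset of servers by induction on the size of the subset. That converse was generalized in \cite[Lemma~1]{YLMA} and \cite[Theorem~1]{KNL} by arguments of the same kind, and later work on star networks~\cite{star} also quotes bounds of this type. For the fat-tree, \cite{WJC} then analyzes three upward and three downward stages separately.

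We prove the theorem of~\cite{WJC}, in its original model, without using any of these results. Our contributions are the following.
\begin{itemize}
\item We prove the converse by counting. Among all ways of fixing some intermediate values, we pick one that leaves the fewest transcripts relative to the weight of the free values. Each server then gives one pigeonhole inequality, and the product of these inequalities gives the bound.
\item We replace the six stages on the fat-tree by one observation: no link lies on more server-to-core paths than there are cores.
\end{itemize}

Several ingredients are due to others. The uplink inequality~\eqref{eq:up} is the one in~\cite{LMYA,YLMA,KNL}. The step of revealing what one server holds and requests, and then combining over servers, comes from~\cite{LMYA}. What we believe to be new is its use on an extremal restriction, which removes the induction and the entropies. Choosing a configuration of least ratio is a familiar device, seen for example in Petridis's proof of Pl\"unnecke's inequality~\cite{petridis}. The code is essentially that of~\cite{LMYA}, and we include a short verification. The downlink bound and the even split over the cores are in~\cite{WJC}. Sending all traffic through evenly loaded intermediate nodes is Valiant's load balancing~\cite{valiant}; see~\cite{yuan} for oblivious routing on fat-trees.

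\paragraph*{Notation convention}
We write $[n]=\{1,\ldots,n\}$, and $|\cdot|$ for the size of a set or the length of a bit string. System parameters are in sans-serif type.

\section{System Model}
\label{sec:model}

\subsection{Coded Distributed Computing Problem in~\cite{LMYA}}

There are $\K$ servers, $\N$ files and $\Q$ outputs. Output $q$ is a function of the intermediate values $v_{q,1},\ldots,v_{q,\N}\in\{0,1\}^{\T}$, where $v_{q,n}$ is computed from file $n$. Fix $\s\in[\K]$ with $\binom{\K}{\s}$ dividing $\Q$. The outputs are divided equally among the $\s$-subsets of servers, and each output is computed by all members of its subset, its \emph{reducers}. Thus server $k$ is responsible for a set $\Wc_k$ of $\Q\s/\K$ outputs.

\emph{Map phase.} Server $k$ maps a set $\Mc_k\subseteq[\N]$ of files, and every file is mapped somewhere. The computation load is $r=\sum_k|\Mc_k|/\N$. We say that server $k$ \emph{holds} $v_{q,n}$ if $n\in\Mc_k$, and \emph{requests} it if $n\notin\Mc_k$ and $q\in\Wc_k$.

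\emph{Shuffle phase.} Server $k$ sends a fixed-length message $X_k$, which is an arbitrary function of the values it holds. We call $X=(X_1,\ldots,X_{\K})$ the \emph{transcript}.

\emph{Reduce phase.} Each server recovers the values it requests from those it holds and the bits it receives. This must succeed for all possible contents of the intermediate values.

For $r\in[\K]$, put
\begin{equation}
L^{\star}(r)=\sum_{\ell=\max\{r+1,\s\}}^{\min\{r+\s,\K\}}
\frac{\ell\binom{\K}{\ell}\binom{\ell-2}{r-1}\binom{r}{\ell-\s}}{r\binom{\K}{r}\binom{\K}{\s}}.
\label{eq:L}
\end{equation}
This is the optimal bus load of~\cite{LMYA}, but for us it is only an abbreviation for the sum.

\subsection{Topological Coded Distributed Computing}

In~\cite{WJC}, each server has a single link, which attaches it to a network of switches. The switches may split, copy and forward messages, but do not compute. In particular, what a server receives is a fixed-length string determined by $X$. Let $R_e$ be the number of bits crossing link $e$, with the two directions added. The max-link load is
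\[
D=\max_e \frac{R_e}{\Q\N\T}.
\]
The network, the sets $\Mc_k$ and the code are all ours to design. The optimal load $D^{\star}(r)$ is the infimum of those $D$ for which $(r,D)$ is a limit of pairs attained as $\N\to\infty$.

\section{Main Results}
\label{sec:main}

\subsection{Optimal max-link communication load}
\label{sub:optimal}

\begin{thm}[Wan, Ji and Caire~\cite{WJC}]
\label{thm:main}
In the model of Section~\ref{sec:model}, $D^{\star}$ is the lower convex envelope on $[1,\K]$ of the points $(r,f(r))$, $r\in[\K]$, where
\[
f(r)=\frac{L^{\star}(r)}{\K}+\frac{\s}{\K}\Big(1-\frac{r}{\K}\Big).
\]
It is achieved by a single switch, and also by the $t$-ary fat-tree for every even $t$ with $t^3/4\ge\K$.
\end{thm}

We treat the single switch and the converse here, and the fat-tree in Section~\ref{sub:routing}.

\begin{IEEEproof}
Values that nobody requests are set to zero and ignored. Let $\Vc$ be the set of the others. If $v\in\Vc$ has $a_v$ holders and $b_v$ requesters, give it the weight
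\[
c_v=\frac{b_v}{a_v+b_v-1}>0 .
\]
For $\Fc\subseteq\Vc$, write $b(\Fc)=\sum_{v\in\Fc}b_v$ and $c(\Fc)=\sum_{v\in\Fc}c_v$. We will see that, on the server links, $v$ costs $\T c_v$ bits upward and $\T b_v$ bits downward.

We first add up these costs. Consider a file mapped by exactly $i$ servers. Each of the other $\K-i$ servers requests $\Q\s/\K$ of its values. Moreover, $\binom{\K-i}{\ell-i}\binom{i}{\ell-\s}$ of the $\s$-subsets have a union of size $\ell$ with the holders. So the total weight of the file's values is
\[
\frac{\Q}{\binom{\K}{\s}}\sum_{\ell>i}\binom{\K-i}{\ell-i}\binom{i}{\ell-\s}\frac{\ell-i}{\ell-1}=\Q L^{\star}(i),
\]
by $\binom{\K}{i}\binom{\K-i}{\ell-i}=\binom{\K}{\ell}\binom{\ell}{i}$ and $\binom{\ell}{i}\frac{\ell-i}{\ell-1}=\frac{\ell}{i}\binom{\ell-2}{i-1}$. Hence, if file $n$ is mapped by $r_n$ servers,
\begin{equation}
b(\Vc)+c(\Vc)=\Q\K\sum_{n\in[\N]}f(r_n).
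\label{eq:total}
\end{equation}

\emph{Achievability.}
Attach all servers to one switch. Let $r\in[\K]$, and divide the files equally among the $r$-subsets of servers. Concatenate the values in $\Vc$ that have the same holders and the same reducers into a block. All blocks have the same length, and the arrangement is invariant under permutations of the servers. Cut each block into $r$ equal packets and assign one to each holder. A packet $p$ inherits the numbers $b_p$ and $c_p$ of its values.

For a server $k$ and a set $\Sc\ni k$, let $\Pc$ consist of the packets assigned to $k$ whose holders and requesters together form exactly $\Sc$. Suppose $\Pc\neq\emptyset$. Each server in $\Sc\setminus\{k\}$ holds or requests every packet of $\Pc$. By symmetry they all request the same number $m$ of them, so
\[
m=\sum_{p\in\Pc}\frac{b_p}{|\Sc|-1}=\sum_{p\in\Pc}c_p .
\]
Server $k$ regards the packets of $\Pc$ as the evaluations, at distinct points, of a polynomial of degree less than $|\Pc|$. It multicasts the evaluations at $m$ further points to $\Sc\setminus\{k\}$.\footnote{Take $\N$ to be a large multiple of $r\binom{\K}{r}$, and view packets of $\lambda$ bits as elements of $\mathbb{F}_{2^\lambda}$. We need at most $2|\Pc|\le2\cdot4^{\K}$ points, while $\lambda$ grows with $\N$. Padding with a bounded number of dummy files handles all other large $\N$.} Each recipient then knows $|\Pc|$ evaluations and interpolates the packets it lacks.

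Doing this for all $k$ and $\Sc$ meets every request. By the formula for $m$, the servers send $\T c(\Vc)$ bits in total. Each receives exactly as many bits as it requests, so they receive $\T b(\Vc)$ bits in total. By symmetry and~\eqref{eq:total}, every link carries $\Q\N\T f(r)$ bits. The rest of the envelope is reached by splitting the files between two such schemes.

\emph{Converse.}
Consider any scheme on any network. If we vary only the values requested by server $k$, different contents must give it different received strings. So the servers receive at least $\T b(\Vc)$ bits in total. We claim that
\begin{equation}
\sum_{k\in[\K]}|X_k|\ge\T c(\Vc).
\label{eq:up}
\end{equation}
Given this, the $\K$ server links together carry at least $\T(b(\Vc)+c(\Vc))$ bits, and~\eqref{eq:total} yields $D\ge\frac1\N\sum_nf(r_n)$. Since the $r_n$ have mean $r$, this is at least the envelope at $r$. The envelope is continuous, so the bound passes to limits.

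To prove~\eqref{eq:up}, we may assume $\Vc\ne\emptyset$. A \emph{restriction} lets a set $\Fc\subseteq\Vc$ of values vary freely and fixes the contents of the others. Let $\beta\ge1$ be the largest number such that
\begin{equation}
\text{each restriction gives at least $\beta^{c(\Fc)}$ transcripts.}
\label{eq:beta}
\end{equation}
It suffices to show that $\beta\ge2^{\T}$, because then $\Fc=\Vc$ gives at least $2^{\T c(\Vc)}$ distinct transcripts.

There are finitely many restrictions, so one with $\Fc\neq\emptyset$ gives exactly $\beta^{c(\Fc)}$ transcripts. Work inside this restriction. Let $\Fc_k$ be the set of free values that server $k$ holds or requests, let $d_k$ be the number of them that it requests, and let $M_k$ be the number of different messages it can send.

For each of these $M_k$ messages, choose one setting of the free values held by $k$ that produces it. Combine it with each of the $2^{\T d_k}$ settings of the free values requested by $k$. We obtain $M_k2^{\T d_k}$ restrictions, each with free set $\Fc\setminus\Fc_k$. \textbf{No two of them share a transcript.} Indeed, the transcript contains $X_k$, which identifies the chosen setting of the held values, and the decoder of server $k$ then returns the requested values. By~\eqref{eq:beta}, each of them gives at least $\beta^{c(\Fc)-c(\Fc_k)}$ transcripts, out of $\beta^{c(\Fc)}$ in all. Therefore
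\begin{equation}
M_k\,2^{\T d_k}\le\beta^{c(\Fc_k)}.
\label{eq:server}
\end{equation}

Multiply~\eqref{eq:server} over $k$. A transcript is a tuple of messages, so $\prod_kM_k\ge\beta^{c(\Fc)}$. Also $\sum_kd_k=b(\Fc)$, and by the choice of the weights,
\begin{equation}
\sum_kc(\Fc_k)=\sum_{v\in\Fc}(a_v+b_v)c_v=c(\Fc)+b(\Fc).
\label{eq:weights}
\end{equation}
We get $\beta^{c(\Fc)}\,2^{\T b(\Fc)}\le\beta^{c(\Fc)+b(\Fc)}$. As $b(\Fc)>0$, it follows that $\beta\ge2^{\T}$.
\end{IEEEproof}

\subsection{Description of $t$-ary Fat-tree in~\cite{fattree}}

Let $t=2h$. The fat-tree has $h^2$ \emph{cores}, indexed by $(i,j)\in[h]^2$, and $t$ \emph{pods}. A pod consists of $h$ aggregation switches and $h$ edge switches, with a link between every aggregation switch and every edge switch. The $i$-th aggregation switch of each pod is linked to the cores $(i,1),\ldots,(i,h)$. Each edge switch has room for $h$ servers. Thus every switch has $t$ ports, and there are $t^3/4$ server positions, of which we occupy any $\K$.

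Each server has exactly one upward path to core $(i,j)$, through its own edge switch and the $i$-th aggregation switch of its pod. \textbf{Every link lies on at most $h^2$ of these paths:}
\begin{itemize}
\item a server--edge link serves one server and $h^2$ cores;
\item an edge--aggregation link serves at most $h$ servers and $h$ cores;
\item an aggregation--core link serves at most $h^2$ servers and one core.
\end{itemize}

\subsection{Coded Distributed Computing through $t$-ary Fat-tree}
\label{sub:routing}

Take the single-switch scheme above, in which every link carries the same number $R$ of bits. Choose $\N$ so that all packet lengths are divisible by $h^2$, and cut every multicast message into $h^2$ equal parts, one per core. Each part goes up the sender's path to its core, and the core sends a separate copy down the path of each recipient.

Each path of a server now carries a fraction $1/h^2$ of what that server sends and receives, that is, $R/h^2$ bits. A link lies on at most $h^2$ paths, so it carries at most $R$ bits. The fat-tree therefore achieves $D^{\star}(r)$, which completes the proof of Theorem~\ref{thm:main}.

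\subsection{Discussions}

We add two remarks, neither of which is needed above.

\paragraph*{Other assignments}
The proof of~\eqref{eq:up} uses no symmetry among holders or requesters. It therefore also proves the general data exchange bound of \cite[Theorem~1]{KNL}.

\paragraph*{Several rounds}
The same extremal choice shows that interaction does not lower $D^{\star}$, although here we do use entropy. Suppose that $X=(Y_1,Y_2,\ldots)$ consists of finitely many transmissions with prescribed senders and lengths. Each may depend on the sender's held values and on what it has received so far. The downlink bound is unchanged.

For~\eqref{eq:up}, make the values in $\Vc$ independent and uniform. Choose $\Fc\neq\emptyset$ to minimize $\rho=H(X\mid\Vc\setminus\Fc)/c(\Fc)$, and condition everything on the values in $\Vc\setminus\Fc$. Define $\Fc_k$ and $d_k$ as before, and let $Z_k$ be the free values held by server $k$. Decodability and minimality give
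\begin{align*}
I(X;Z_k)+\T d_k&=I(X;\Fc_k)\\
&=H(X)-H(X\mid\Fc_k)\le\rho\,c(\Fc_k).
\end{align*}
If server $k$ sends $Y_i$, then $I(Y_i;Z_k\mid Y_{<i})=H(Y_i\mid Y_{<i})$. The chain rule thus gives $\sum_kI(X;Z_k)\ge H(X)=\rho\,c(\Fc)$, a standard property of interactive communication (cf.~\cite{CN}). Summing over $k$ and using~\eqref{eq:weights} yields $\rho\ge\T$. By minimality, the unconditioned entropy of $X$ is at least $\T c(\Vc)$, and hence so is its length.

\section{Conclusions}

We gave a self-contained proof of the optimal max-link load of~\cite{WJC} and of its achievability on the $t$-ary fat-tree. One weight per intermediate value governs both the code and the converse. The converse comes from multiplying $\K$ pigeonhole inequalities in an extremal restriction, and the fat-tree result from counting the paths through a link.

\begin{thebibliography}{11}

\bibitem{mapreduce}
J.~Dean and S.~Ghemawat, ``MapReduce: Simplified data processing on large clusters,'' \emph{Commun. ACM}, vol.~51, no.~1, pp.~107--113, 2008.

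\bibitem{LMYA}
S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, pp.~109--128, 2018.

\bibitem{WJC}
K.~Wan, M.~Ji, and G.~Caire, ``Topological coded distributed computing,'' arXiv:2004.04421, 2020.

\bibitem{fattree}
M.~Al-Fares, A.~Loukissas, and A.~Vahdat, ``A scalable, commodity data center network architecture,'' \emph{ACM SIGCOMM Comput. Commun. Rev.}, vol.~38, no.~4, pp.~63--74, 2008.

\bibitem{YLMA}
Q.~Yu, S.~Li, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``How to optimally allocate resources for coded distributed computing?'' arXiv:1702.07297, 2017.

\bibitem{KNL}
P.~Krishnan, L.~Natarajan, and V.~Lalitha, ``An umbrella converse for data exchange: Applied to caching, computing, and shuffling,'' arXiv:2010.10459, 2020.

\bibitem{star}
Q.~Yan, X.~Tang, M.~Tao, and Q.~Huang, ``A fundamental tradeoff among storage, computation, and communication for distributed computing over star network,'' arXiv:2301.03788, 2023.

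\bibitem{petridis}
G.~Petridis, ``New proofs of Pl\"unnecke-type estimates for product sets in groups,'' \emph{Combinatorica}, vol.~32, no.~6, pp.~721--733, 2012.

\bibitem{valiant}
L.~G. Valiant and G.~J. Brebner, ``Universal schemes for parallel communication,'' in \emph{Proc. ACM STOC}, 1981, pp.~263--277.

\bibitem{yuan}
X.~Yuan, W.~Nienaber, Z.~Duan, and R.~Melhem, ``Oblivious routing for fat-tree based system area networks with uncertain traffic demands,'' in \emph{Proc. ACM SIGMETRICS}, 2007.

\bibitem{CN}
I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiterminal channel models,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, pp.~2437--2452, 2008.

\end{thebibliography}

\end{document}
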